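\documentclass[12pt]{article}
\usepackage[onehalfspacing]{setspace}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,enumerate}
\usepackage[round]{natbib}
\usepackage[toc,page]{appendix}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbbm{1}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\title{Spillover Effects Under Two-sided Noncompliance:\\ Exact Identification by Transferring Offers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Offering a treatment to a unit's peers can change both the unit's own take-up and the number of its peers who are treated. I show that these two channels can be separated under two-sided noncompliance, with no restriction on how potential outcomes depend on the compliance types in the group. The method holds the number of offers fixed, moves them from peers who seldom comply to peers who often do, and weights each group by the difference between its two within-group first stages. By a reflection argument, every group whose number of treated peers moves from below $s$ to above $s$ has expected weight exactly one at $s$. Under a verifiable crossing condition, this point identifies the distribution of potential outcomes at $s$ in groups of fixed size, including for social-interaction compliers and group compliers. Without the condition, the same formula gives bounds, and local effects are identified up to an error that is exponentially small in group size. When the identified range is proportional to group size, the estimator attains the minimax rate over all designs. I also show that independence of peers' types, the assumption previously proposed for this problem, does not identify even the sign of the effects on compliers.
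\end{abstract}

\newpage
\setlength{\parskip}{.3cm}

\section{Introduction}\label{sec:intro}

Encouraging some members of a group to take a treatment can affect the others in two ways. They may benefit from having treated peers, or they may be persuaded to take the treatment themselves \citep{DS}. The distinction matters for policy, since only the first is an externality of the treatment. Experiments that vary the share of encouraged units \citep{HH,BBMO} open both channels at once. Moreover, under imperfect compliance the number of treated peers reflects who belongs to the group, so groups with different numbers of treated peers are not comparable.

\citet{VB} develops an instrumental variables (IV) model with both channels, and identifies local effects for pairs under one-sided noncompliance. For larger groups and two-sided noncompliance, he adds \textit{independence of peers' types} (IPT), which says that peers' compliance types carry no information about a unit's potential outcomes given its own type. This paper asks whether the mean outcome at a given own treatment and a given number of treated peers can be identified in that model without any assumption of this kind. I obtain three main results.

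First, IPT does not solve the problem. For every group size, Proposition \ref{prop:ipt} constructs populations that satisfy IPT and generate the same data, but in which the effects on compliers have opposite signs. The identification result stated under IPT therefore needs a stronger assumption.

Second, and most importantly, restrictions on outcome heterogeneity can be dispensed with when some observed characteristic predicts compliance well enough. Fix the number of offers and transfer them, one at a time, from one set of peers to another. Transfers leave everyone else's take-up unchanged, so the first-stage spillover is switched off. They are not monotone instruments, however. The number of treated peers moves up and down, and a group visits a value $s$ with a frequency that depends on its unobserved composition. Theorem \ref{thm:main} shows that a simple observable weight removes this dependence exactly, for every group that starts below $s$ and ends above it. When all groups do so, which can be checked from take-up data, the distribution of potential outcomes at $s$ is point identified. The result holds at fixed group size and allows arbitrary sorting into groups, contextual effects and selection on gains.

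Third, the estimator is an unbiased sample mean. When the identified values of $s$ span a fixed fraction of the group, no other design or estimator has a smaller worst-case mean squared error, up to a constant (Theorem \ref{thm:est}).

I then examine the two requirements of the method. If groups differ so much that no value of $s$ is crossed by all of them, effects for the groups that do cross are identified up to an exponentially small error (Theorem \ref{thm:local}). The covariate, in contrast, cannot be dropped: discarding it can turn a point into almost the whole unit interval (Proposition \ref{prop:nocov}).

These results belong to the literature on interference with noncompliance. \citet{KI} and \citet{DGOS} exclude spillovers on take-up. The latter paper is the closest in aim. It uses the share of compliers in the group to identify a random-coefficients model under one-sided noncompliance, and estimates that share in large groups. \citet{IJM} and \citet{HY} identify weighted averages of effects, with peers' treatments left to vary with the assignment. \citet{AMSS} give sharp bounds for pairs. \citet{NO} give bounds under shape restrictions, and impose one-sided noncompliance for spillovers from multiple peers. \citet{Wu} identifies local effects under conditions on the variation in propensity scores, and marginal effects with continuous instruments. With binary instruments, those conditions lead back to restrictions such as one-sided noncompliance. I know of no earlier point identification of the response to the number of treated peers that allows binary instruments, two-sided noncompliance, spillovers on take-up and unrestricted outcome heterogeneity together.

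The paper also relates to IV analysis of multivalued treatments. A monotone instrument identifies one weighted average over treatment margins \citep{AI}. \citet{IN} identify the whole response function when first-stage heterogeneity is scalar, and monotonicity in the instrument is not a substitute for that restriction \citep{Kasy,HHKM}. Here first-stage heterogeneity is high-dimensional, but each group carries a measurement of its own first stage. Covariates have been used before to obtain several effects from one instrument, under separability of the outcome equation \citep{CE}; no separability is imposed here. Weighting visits to a level by the speed of passage is the idea behind the counting formula of \citet{Kac}, and reflecting a random walk is a classical device \citep[Chapter III]{Feller}. The new step is that an observable proxy for the speed, which is biased step by step, has biases that cancel exactly under reflection.

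Section \ref{sec:setup} presents the model and Section \ref{sec:ipt} revisits IPT. Section \ref{sec:id} contains the main theorem, and Section \ref{sec:est} treats estimation. Section \ref{sec:ext} studies the crossing condition and the role of covariates, and Section \ref{sec:concl} concludes. Proofs are collected in the appendix.

\section{Setup}\label{sec:setup}

The data consist of $G$ independent and identically distributed groups of $n+1$ units. I omit the group index except in Section \ref{sec:est}. Unit $i$ has a binary instrument $Z_i$, called an \textit{offer}, a binary treatment $D_i$ and an outcome $Y_i$. Among its $n$ peers, $W_i=\sum_{j\ne i}Z_j$ have offers and $S_i=\sum_{j\ne i}D_j$ are treated. The vector of offers is $\mathbf{Z}$, and $X$ collects the baseline covariates of the whole group. A value $c=(z,w)$ of $(Z_i,W_i)$ is called a \textit{cell}.

\begin{assumption}[Exclusion and exchangeability]\label{a:excl}
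There are potential treatments $D_i(z,w)$ and potential outcomes $Y_i(d,s)$ such that $D_i=D_i(Z_i,W_i)$ and $Y_i=Y_i(D_i,S_i)$ for all $i$.
\end{assumption}

\begin{assumption}[Independence]\label{a:ind}
The collection $U$ of all potential treatments and potential outcomes in the group is independent of $\mathbf{Z}$ given $X$.
\end{assumption}

\begin{assumption}[Monotonicity]\label{a:mon}
For all $i$, $D_i(0,0)\le\dots\le D_i(0,n)\le D_i(1,0)\le\dots\le D_i(1,n)$.
\end{assumption}

This is Assumption 7 of \citet{VB}, with covariates added.\footnote{Numbering refers to the arXiv version of that paper.} Exchangeability is a substantive restriction, and I use both of its parts. For take-up, it is natural when offers are private, their number is announced and units decide simultaneously. It fails if units react to which peers have offers or to their peers' realized choices. Apart from monotonicity, the joint distribution of $(U,X)$ is unrestricted.

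\subsection{Compliance Types}

Assumption \ref{a:mon} orders the cells, and I write $c\prec c'$ when $c$ comes first. The type $\xi_i$ of a unit is determined by the first cell in which it is treated, as in Table \ref{tab:types}.

\begin{table}[h]
\caption{Compliance types}\label{tab:types}
\begin{center}
\begin{tabular}{ll}
Type & First cell with $D_i(z,w)=1$\\ \hline\hline
Always-taker (AT) & $(0,0)$\\
Social-interaction complier, SC($w$) & $(0,w)$, $1\le w\le n$\\
Complier (C) & $(1,0)$\\
Group complier, GC($w$) & $(1,w)$, $1\le w\le n$\\
Never-taker (NT) & none\\ \hline
\end{tabular}
\end{center}
\end{table}

When a group has $k$ offers in total, every unit is in cell $(1,k-1)$ or cell $(0,k)$. I call $i$ a \textit{complier at saturation} $k$ on the event $C_i^k=\{D_i(1,k-1)>D_i(0,k)\}$. This covers type C, types SC($w$) with $w>k$, and types GC($w$) with $w<k$.

\subsection{Causal Parameters of Interest}

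Fix a unit $i$ and a function $f$ for which each $f(Y_i(d,s))$ is integrable. The basic parameter is
\[\mu_c(d,s)=\E\big[f(Y_i(d,s))\1(D_i(c)=d)\big].\]
The choice $f(y)=y$ gives means, and indicator functions give distributions. Dividing by the identified probability $p_c(d)=\P[D_i(c)=d]$ gives an average over a subpopulation that does not depend on $s$. Differences across $s$ are therefore spillover effects with own treatment held fixed. For $c\prec c'$ and $\mathcal{C}=\{D_i(c')>D_i(c)\}$, monotonicity gives
\begin{equation}\label{eq:diff}
\E[f(Y_i(d,s))\,|\,\mathcal{C}]=\frac{\mu_{c'}(d,s)-\mu_c(d,s)}{p_{c'}(d)-p_c(d)},\qquad d=0,1,
\end{equation}
whenever $\P[\mathcal{C}]>0$. Differences across $d$ in \eqref{eq:diff} are direct effects with the number of treated peers held fixed.

\section{Independence of Peers' Types}\label{sec:ipt}

IPT states that $(Y_i(d,s))_{d,s}$ is independent of $(\xi_j)_{j\ne i}$ given $\xi_i$. Proposition 6 of \citet{VB} asserts that, under IPT,
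\begin{equation}\label{eq:vb}
\E[Y_i\,|\,D_i=d,S_i=s,Z_i=z,W_i=w]=\E[Y_i(d,s)\,|\,D_i(z,w)=d],
\end{equation}
and concludes that average potential outcomes are identified type by type. The difficulty is that the event $D_i(z,w)=d$ pools several types. If types are correlated within groups, conditioning on $S_i=s$ changes their proportions, and IPT does not prevent this. Equation \eqref{eq:vb} is correct if, in addition, $\xi_i$ is independent of the peers' types. The next result shows that under IPT alone no other formula can replace it.

\begin{proposition}[IPT does not identify effects on compliers]\label{prop:ipt}
Let $n\ge1$, and let all assignments be equally likely. There is a family of populations with exchangeable units and no covariates, indexed by $\lambda$ in a neighborhood of zero, with the following properties. Each satisfies Assumptions \ref{a:excl}--\ref{a:mon} and IPT, and gives positive probability to every value of $(D_i,S_i,Z_i,W_i)$. All generate the same joint distribution of the group's offers, treatments and outcomes. Yet
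\[\E[Y_i(1,0)-Y_i(0,0)\,|\,\xi_i=\mathrm{C}]=n\lambda,\qquad \E[Y_i(1,1)-Y_i(1,0)\,|\,\xi_i=\mathrm{C}]=-n\lambda.\]
\end{proposition}

The strengthened assumption makes the number of treated peers exogenous within each cell, which is hard to defend for villages, schools or workplaces. The next section uses only variation that was randomized.

\section{Identification by Transferring Offers}\label{sec:id}

\begin{definition}[Transfer scheme]\label{def:scheme}
A transfer scheme for unit $i$ in cell $c$ consists of a base assignment with $(Z_i,W_i)=c$, a set $L$ of $m\ge1$ peers who have offers in it (donors), and a set $H$ of $m$ peers who do not (recipients). The base assignment and the two sets may depend on $X$. For $t=0,\dots,m$, let $Q_t(\cdot|X)$ be the distribution of the assignment obtained by withdrawing the offers of $t$ donors and giving offers to $t$ recipients, the two subsets being drawn uniformly and independently.
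\end{definition}

In practice one would rank peers by predicted compliance, and take donors from the bottom and recipients from the top. No model for compliance has to be correct.

\begin{assumption}[Support]\label{a:supp}
Every assignment with positive probability under some $Q_t(\cdot|X)$ has positive probability under the actual design $P(\cdot|X)$.
\end{assumption}

Independent randomization of offers satisfies this for every scheme. For a function $V$ of the group's data, define
\[\E_t[V]=\E\left[V\,\frac{Q_t(\mathbf{Z}|X)}{P(\mathbf{Z}|X)}\right],\]
and define $\P_t$ accordingly. By Assumption \ref{a:ind}, $\E_t[V]$ is the mean of $V$ in an experiment that draws offers from $Q_t$. The distributions $Q_0$ and $Q_m$ are each concentrated on one assignment. Let $S^0$ and $S^m$ be the potential numbers of treated peers under these two assignments. Then $S^m-S^0$ is the number of compliers at saturation $z+w$ among recipients, minus that among donors.

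Let $\bar D_{H1}$ and $\bar D_{H0}$ be the take-up rates in the group among recipients with and without an offer, and define $\bar D_{L1}$ and $\bar D_{L0}$ in the same way for donors. If one of these four sets is empty, put its rate equal to its offer status, so that $\bar D_{H1}=1$ and $\bar D_{L0}=0$ when $t=0$. The weight is the difference between the two within-group first stages:
\begin{equation}\label{eq:K}
K=(\bar D_{H1}-\bar D_{H0})-(\bar D_{L1}-\bar D_{L0}).
\end{equation}

\begin{lemma}[Crossing identity]\label{lem:cross}
Under Assumptions \ref{a:excl}--\ref{a:supp}, the quantity
\[\omega_s=\sum_{t=0}^m\E_t\big[K\1(S_i=s)\,\big|\,U,X\big]\]
depends only on $X$ and the peers' types, and $|\omega_s|\le1$. Moreover, $\omega_s=1$ if $S^0<s<S^m$, and $\omega_s=-1$ if $S^m<s<S^0$.
\end{lemma}

To interpret the lemma, imagine making the transfers one at a time in random order. A transfer raises the number of treated peers by one if only the recipient complies, and lowers it by one if only the donor does. A group that drifts slowly spends many steps at $s$, and a group that drifts quickly spends few. The weight $K$ estimates the drift and so compensates for this.

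This reasoning suggests only an approximation, because $K$ is noisy and correlated with the event $S_i=s$. Indeed, each excursion of the path above $s$ creates an error that depends on the unknown mix of always-takers and never-takers. However, each excursion below $s$ creates the opposite error, and reflecting the path shows that the two kinds are equally frequent on average. What remains is the first arrival at $s$ and the last departure, whose contributions add up to one.

As a small example, let $n=4$, let both recipients be compliers, and let the donors be one always-taker and one never-taker. Then $S_i=2$ exactly when $t=1$. In that case $K$ equals $0$ or $2$, depending on which donor keeps the offer, so $\omega_2=1$.

I say that the scheme \textit{crosses} $s$ if $S^0<s<S^m$ with probability one. This requires $m\ge2$, and hence at least four peers. Define the observable quantity
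\begin{equation}\label{eq:theta}
\theta_c(d,s)=\sum_{t=0}^m\E_t\big[f(Y_i)\1(D_i=d,S_i=s)K\big].
\end{equation}

\begin{theorem}[Identification by transfers]\label{thm:main}
Under Assumptions \ref{a:excl}--\ref{a:supp}, for every $d$ and $s$,
\[\theta_c(d,s)=\E\big[\omega_s\,f(Y_i(d,s))\1(D_i(c)=d)\big].\]
If the scheme crosses $s$, then $\mu_c(d,s)=\theta_c(d,s)$ for $d=0,1$. In that case the distribution of $Y_i(d,s)$ given $D_i(c)=d$ is point identified whenever $p_c(d)>0$.
\end{theorem}

Like the weights of \citet{Abadie}, $K$ can be negative in a given sample. Its conditional mean $\omega_s$ is nevertheless the same for all groups that cross $s$, whatever their composition. Combining the theorem with \eqref{eq:diff} gives effects by compliance type.

\begin{corollary}[Direct and spillover effects by type]\label{cor:types}
Let $c\prec c'$ and $\mathcal{C}=\{D_i(c')>D_i(c)\}$, with $\P[\mathcal{C}]>0$. Suppose that Assumptions \ref{a:excl}--\ref{a:supp} hold for a scheme in each cell, and that both schemes cross $s$ and $s'$. Then the marginal distributions of $Y_i(d,s)$ and $Y_i(d,s')$ given $\mathcal{C}$ are identified for $d=0,1$. So are
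\[\E[Y_i(1,s)-Y_i(0,s)\,|\,\mathcal{C}]\quad\text{and}\quad\E[Y_i(d,s')-Y_i(d,s)\,|\,\mathcal{C}],\]
provided outcomes are integrable.
\end{corollary}

For $2\le w\le n-1$, the cells $(0,w-1)$ and $(0,w)$ give effects for type SC($w$), and the cells $(1,w-1)$ and $(1,w)$ give effects for type GC($w$). The corollary thus identifies the effect of the treatment on units who take it only because of their peers' offers, separately from the spillover they receive. The cells $(0,k)$ and $(1,k-1)$ give effects for compliers at saturation $k$. Type C alone is not covered, since no transfer is possible in cells $(0,n)$ and $(1,0)$. Under one-sided noncompliance, a single scheme in a cell $(0,w)$ identifies the population average $\E[Y_i(0,s')-Y_i(0,s)]$ for the values it crosses, even with group compliers.

\begin{remark}[Comparison with Wald ratios]
Comparing $Q_m$ with $Q_0$ gives the mean of $Y_i(d,S^m)-Y_i(d,S^0)$ on the event $D_i(c)=d$. As in \citet{AI}, this pools different margins for different groups. Theorem \ref{thm:main} recovers each level separately, for one fixed subpopulation. Thresholds and other nonlinearities in spillovers can then be distinguished from differences between groups.
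\end{remark}

\subsection{Bounds and Testable Implications}

Crossing is a property of observable distributions: it holds if and only if $\P_0[S_i\ge s]=\P_m[S_i\le s]=0$. When it fails, the inequality $\omega_s\le1$ still gives bounds. Let
\[\delta_c(d,s)=p_c(d)-\sum_{t=0}^m\E_t\big[\1(D_i=d,S_i=s)K\big],\]
which can be computed without outcome data.

\begin{proposition}[Bounds without crossing]\label{prop:bounds}
Under Assumptions \ref{a:excl}--\ref{a:supp}, for every $f$ with values in $[0,1]$,
\[\theta_c(d,s)\le\mu_c(d,s)\le\theta_c(d,s)+\delta_c(d,s),\]
and
\[0\le\delta_c(d,s)\le2\,\P_0[D_i=d,S_i\ge s]+2\,\P_m[D_i=d,S_i\le s].\]
\end{proposition}

I do not claim that these bounds are sharp for every distribution, but they cannot be improved uniformly. Suppose that in every group that fails to cross, the peers are all always-takers or never-takers, and $S^0\ne s$. Then $Y_i(d,s)$ is never observed in those groups, and for a binary outcome both endpoints are attained.

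To see the magnitudes, take 50 donors and 50 recipients, with all types independent. Each peer is treated without an offer with probability $0.1$. With an offer, the probability is $0.2$ for donors and $0.8$ for recipients. Then $S^0$ and $S^m$ have means 15 and 45, and both have variance $12.5$. By Bernstein's inequality, the bounds on $\mu_c(d,30)/p_c(d)$ have width below $0.007$. In comparison, no single assignment produces $S_i=30$ with probability much above $0.11$, so worst-case bounds from one assignment have width near $0.89$.

The assumptions can also be refuted. Bounds from different schemes in the same cell must overlap. In addition, the joint distribution of take-up outside $L\cup H$ must not vary with $t$, which is a direct check on the exchangeability of take-up.

\section{Estimation and Inference}\label{sec:est}

Independent randomization rarely produces assignments close to $Q_0$ or $Q_m$. A better design draws $t$ uniformly from $\{0,\dots,m\}$ in each group and then draws offers from $Q_t$. I call this the \textit{transfer design}. Under it, \eqref{eq:theta} is estimated by
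\[\hat\theta_c(d,s)=\frac{m+1}{G}\sum_{g=1}^Gf(Y_{ig})\1(D_{ig}=d,S_{ig}=s)K_g.\]

\begin{theorem}[Precision and optimality]\label{thm:est}
Suppose that Assumptions \ref{a:excl}--\ref{a:mon} hold and that the scheme crosses every element of a set $\mathcal{S}$ of $R\ge1$ integers.
\begin{enumerate}[(a)]
\item Under the transfer design, if $f$ takes values in $[0,1]$, then $\hat\theta_c(d,s)$ is unbiased for $\mu_c(d,s)$ for all $s\in\mathcal{S}$. For any constants $\lambda_s$,
\[\operatorname{Var}\Big(\sum_{s\in\mathcal{S}}\lambda_s\hat\theta_c(d,s)\Big)\le\frac{4(m+1)^2}{RG}\sum_{s\in\mathcal{S}}\lambda_s^2.\]
\item Fix the distribution of covariates and types, and let $f(y)=y$. For any design $P(\cdot|X)$ and any estimators $\hat\mu_s$, even ones that observe the types, there is a distribution of binary potential outcomes under which
\[\frac1R\sum_{s\in\mathcal{S}}\E\big[(\hat\mu_s-\mu_c(d,s))^2\big]\ge\frac{p_c(d)^2}{96}\min\Big\{1,\frac RG\Big\}.\]
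\end{enumerate}
\end{theorem}

Suppose that $R$ is proportional to $n$, that $p_c(d)$ is bounded away from zero and that $G\ge R$. Then both bounds are of order $n/G$ for each value of $s$. This is the cost of spreading $G$ groups over $R$ exposure levels, so noncompliance affects only the constant. Smoothness removes the dependence on $n$. If $\mu_c(d,s)$ is Lipschitz in $s/n$, averaging over $\lceil RG^{-1/3}\rceil$ adjacent values gives mean squared error $O(G^{-2/3})$ by part (a), whatever the relative sizes of $n$ and $G$.

The estimators of $\theta_c$, $\delta_c$ and $p_c$ are means of independent and identically distributed group-level variables. For fixed $n$ and bounded $f$ they are jointly asymptotically normal, with the usual sample covariance as variance estimator. For Corollary \ref{cor:types}, groups can be randomized between the two schemes. Equation \eqref{eq:diff} is then a ratio of means, to which Fieller's method applies.

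\section{Generalizations and Extensions}\label{sec:ext}

\subsection{Local Effects Without a Common Range}

If take-up varies widely across groups, no value of $s$ is crossed by all of them. The covariate may even predict compliance in opposite directions in different groups. The natural target is then the effect in those groups whose own range covers the values of interest. This section identifies such effects with no crossing assumption, at the price of a small error.

Take two schemes, in cells $(0,k)$ and $(1,k-1)$, with the same donors and recipients. Let their base assignments differ only in that one peer $j\notin L\cup H$ passes its offer to $i$. Let $a$ and $b$ be the numbers of treated peers other than $j$ before any transfer and after all $m$ transfers. These numbers are the same for both schemes. The group's \textit{range} $I$ is the closed interval with endpoints $a$ and $b$, in either order.

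\begin{theorem}[Local effects]\label{thm:local}
Suppose that Assumptions \ref{a:excl}--\ref{a:mon} hold and that every assignment with $k$ offers has positive probability given $X$. Fix integers $s_1\le s_2$ and $2\le h\le m/2$, and let
\[\eta=\exp\{-(h-1)h^2/(2m^2)\}.\]
There is a weight $\rho\in[0,1]$, depending only on $X$ and the peers' types, with the following properties.
\begin{enumerate}[(a)]
\item If $I$ contains $[s_1-3h,s_2+3h]$, then $\rho\ge1-4\eta$. If $I$ does not contain $[s_1-h,s_2+h]$, then $\rho\le4\eta$.
\item The mass $\pi=\E[\rho\1(C_i^k)]$ is identified. If $\pi>0$, then for $d=0,1$, every integer $s\in[s_1,s_2]$ and every $f$ with values in $[0,1]$, the average
\[\E\big[\rho\,\1(C_i^k)f(Y_i(d,s))\big]\big/\pi\]
lies in an identified interval of length $16\eta/\pi$.
\end{enumerate}
\end{theorem}

The weight is nonnegative and is the same for all $(d,s)$, so differences of these averages are average direct and spillover effects. Outside a boundary layer, $\rho$ is close to the indicator that the group's range covers $[s_1,s_2]$. The construction freezes the offers of a few donors and recipients and uses their take-up to estimate $I$. Transfers among the others leave that take-up unchanged, so it can be treated as a baseline covariate.

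If $m$ and $h$ are proportional to $n$, then $\eta$ decreases exponentially in $n$. The only further requirement is relevance: for some $\gamma>0$, the event $C_i^k\cap\{|b-a|\ge\gamma n\}$ should have probability bounded away from zero. On that event $I$ contains an interval from a fixed grid of spacing $\gamma n/2$. Hence, for $h/n$ small enough, some window of length proportional to $n$ has $\pi$ bounded away from zero.

\subsection{The Role of Covariates}

If peers are exchangeable and nothing distinguishes donors from recipients, $S^0$ and $S^m$ have the same distribution and crossing is impossible. One might hope that variation in the number of offers could take the place of transfers. The following result shows that it cannot, even under one-sided noncompliance.

\begin{proposition}[Covariates cannot be dropped]\label{prop:nocov}
Let $0<\varepsilon<1/2$, let $n+1$ be a sufficiently large multiple of $8$, and let all assignments be equally likely. There is a population with binary outcomes and one-sided noncompliance that satisfies Assumptions \ref{a:excl}--\ref{a:mon}, and a value $s$, such that:
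\begin{enumerate}[(a)]
\item when $X$ is observed, $\E[Y_i(0,s)]$ is point identified by Theorem \ref{thm:main};
\item when $X$ is not observed, the identified set for $\E[Y_i(0,s)]$ contains $[\varepsilon,1-\varepsilon]$.
\end{enumerate}
\end{proposition}

\section{Conclusion}\label{sec:concl}

When take-up responds to the number of offers and outcomes respond to the number of treated peers, changing who receives the offers separates the two kinds of spillover. Weighting each group by its own difference in first stages then recovers the distribution of potential outcomes at every level that the transfers cross. This holds exactly at fixed group size, under two-sided noncompliance and with unrestricted heterogeneity. The lesson for experimental design is to randomize the composition of offers, along a baseline predictor of compliance, in addition to their number. The argument relies on exchangeability. In particular, it does not cover take-up that responds to peers' realized choices, where one transfer can set off a cascade.

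\newpage

\newpage

\begin{appendices}

\section{Proofs of Main Results}

\subsection{Proof of Proposition \ref{prop:ipt}}

Let $N=n+1$ and $J=2N+1$. Give cell $(z,w)$ the rank $zN+w+1\in\{1,\dots,2N\}$, and let $r_j$ be the rank of unit $j$'s cell. Number the types $1,\dots,J$ so that $D_j=\1(\xi_j\le r_j)$. Type C has number $N+1$. Rank 1 occurs only when the group has no offers, and rank 2 only when it has exactly one. These two ranks therefore never occur in the same assignment.

\textit{Types.} Let $\alpha(x)=\1(x=1)-\1(x=2)$ and $\beta(x)=\1(x=2)-\1(x=3)$. For $|\epsilon|<N^{-2}$, give the type vector $(x_1,\dots,x_N)$ the probability
\[J^{-N}\Big(1+\epsilon\sum_{j\ne l}\alpha(x_j)\beta(x_l)\Big),\]
where the sum is over ordered pairs. This distribution is exchangeable and has full support. We have
\begin{equation}\label{eq:ab}
\sum_{x\le r}\alpha(x)=-\sum_{x>r}\alpha(x)=\1(r=1),\qquad\sum_{x\le r}\beta(x)=-\sum_{x>r}\beta(x)=\1(r=2).
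\end{equation}
The term $(j,l)$ can thus affect the probability of a treatment vector only if $r_j=1$ and $r_l=2$, which is impossible. Hence the distribution of treatments given $\mathbf{Z}$ does not depend on $\epsilon$.

\textit{Outcomes.} Given the types, draw $Y_j(1,0)\in\{-1,1\}$ independently across units, with mean $u(\xi_j)$. Set all other potential outcomes to zero. IPT holds. All observed outcomes are zero unless exactly one unit is treated, and then only that unit's outcome is nonzero. The distribution of the data is therefore determined by the distribution of treatments and by the moments $M=\E[Y_i\1(D_i=1,S_i=0)\,|\,\mathbf{Z}]$.

To compute $M$, sum over $x_i\le r_i$ and $x_j>r_j$ for $j\ne i$, using \eqref{eq:ab}. Terms with $j,l\ne i$ vanish as before. A term $\alpha(x_j)\beta(x_i)$ requires $r_j=1$; then $r_i=1$, and it vanishes because $\beta(1)=0$. A term $\alpha(x_i)\beta(x_l)$ requires $r_l=2$, and then $r_i\ge2$. Thus
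\[M=\frac1J\prod_{j\ne i}\frac{J-r_j}{J}\;\left[\sum_{x\le r_i}u(x)-\nu(r_i)\,\frac{\epsilon\,(u(1)-u(2))}{J-2}\right],\]
where $\nu(r_i)$ is the number of peers of rank 2. Explicitly, $\nu(2)=n-1$, $\nu(N+1)=n$, and $\nu(r)=0$ otherwise.

For small $\lambda$, define $u$ by $\sum_{x\le r}u(x)=1/2+\nu(r)\lambda$ for $r=1,\dots,2N$, and $u(J)=0$. Then $u(1)=1/2$, $u(2)=(n-1)\lambda$ and $|u|\le1$. Take
\[\epsilon=\frac{(J-2)\lambda}{1/2-(n-1)\lambda}.\]
The bracket in $M$ equals $1/2$ for every $r_i$ and $\lambda$, so all these populations generate the same data. Finally, $\nu(N)=0$ for every $n\ge1$, so $u(N+1)=n\lambda$. This is $\E[Y_i(1,0)\,|\,\xi_i=\mathrm{C}]$. $\square$

\subsection{Proof of Lemma \ref{lem:cross}}

Condition on $(U,X)$ throughout, and let $k=z+w$. Every assignment in the scheme has $k$ offers. Peer $j$ therefore has treatment $D_j(1,k-1)$ with an offer and $D_j(0,k)$ without one. In particular, $\omega_s$ depends only on $X$ and the peers' types. By monotonicity, $D_j(1,k-1)-D_j(0,k)\in\{0,1\}$.

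\textit{Step 1: a random walk.} Order the donors and the recipients uniformly and independently. At step $t$, pass the offer of the $t$-th donor to the $t$-th recipient. After $t$ steps the assignment has distribution $Q_t$. Let $S^t$ and $K^t$ be the resulting values of $S_i$ and $K$. The two orderings amount to a uniform matching of donors with recipients, together with an independent uniform ordering of the $m$ pairs. It suffices to prove the claims conditional on the matching, since $S^0$ and $S^m$ do not depend on it.

Let $T_t^-$ and $T_t^+$ be the numbers of treated units in the $t$-th pair before and after its transfer. Both lie in $\{0,1,2\}$. The increment $S^t-S^{t-1}=T_t^+-T_t^-$ is a difference of two numbers in $\{0,1\}$, so it lies in $\{-1,0,1\}$. By \eqref{eq:K} and the convention for empty sets,
\[K^t=\frac1t\sum_{r\le t}(T_r^+-1)-\frac1{m-t}\sum_{r>t}(T_r^--1),\]
where an empty average is zero.

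The value $S^t$ depends only on the set of the first $t$ pairs. Given this set, the $t$-th pair is uniform on it and the $(t+1)$-th pair is uniform on its complement. In $\E[\1(S^t=s)K^t]$ we may thus replace the two averages by $T_t^+-1$ and $T_{t+1}^--1$. Summing over $t$ gives
\[\sum_{t=0}^m\E[\1(S^t=s)K^t]=\E\sum_{t=1}^mA_t,\qquad A_t=\1(S^t=s)(T_t^+-1)-\1(S^{t-1}=s)(T_t^--1).\]

\textit{Step 2: the contribution of one step.} If $S^t=S^{t-1}$, then $T_t^+=T_t^-$ and $A_t=0$. A rising pair has $(T^-,T^+)$ equal to $(0,1)$ or $(1,2)$. Let $\phi$ be the fraction of rising pairs of the first kind. A falling pair has $(T^-,T^+)$ equal to $(1,0)$ or $(2,1)$. Let $\psi$ be the fraction of falling pairs of the first kind. Set a fraction to zero if there are no such pairs.

Given the path $(S^0,\dots,S^m)$, the pair at a rising step is uniform among the rising pairs, and likewise at a falling step. Hence $\E[A_t\,|\,\text{path}]$ is zero except in four cases:
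\begin{center}
\begin{tabular}{c|cccc}
Step & $s-1\to s$ & $s\to s+1$ & $s+1\to s$ & $s\to s-1$\\ \hline
$\E[A_t\,|\,\text{path}]$ & $1-\phi$ & $\phi$ & $-\psi$ & $-(1-\psi)$
\end{tabular}
\end{center}

\textit{Step 3: reflection.} A path that never visits $s$ contributes zero. For any other path, consider the segment between its first and last visits to $s$. It consists of flat steps at $s$, of $E^+(s)$ excursions above $s$, and of $E^-(s)$ excursions below $s$. Set both counts to zero for paths that never visit $s$. By the table, each excursion above contributes $\phi-\psi$, and each excursion below contributes $(1-\phi)-(1-\psi)=\psi-\phi$. The segment therefore contributes $(\phi-\psi)(E^+(s)-E^-(s))$.

The path is uniform among all paths from $S^0$ with given numbers of rising, flat and falling steps. The segment has as many rising as falling steps. Reflecting it about the level $s$ thus preserves these numbers, as well as the times of the first and last visits. This map is an involution that exchanges $E^+(s)$ and $E^-(s)$. Consequently
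\begin{equation}\label{eq:refl}
\E[E^+(s)]=\E[E^-(s)],
\end{equation}
and the segment contributes zero in expectation.

\textit{Step 4: arrival and departure.} Only two steps remain. The first arrival at $s$ contributes $1-\phi$ if $S^0<s$, contributes $-\psi$ if $S^0>s$, and is absent if $S^0=s$. The last departure contributes $\phi$ if $S^m>s$, contributes $-(1-\psi)$ if $S^m<s$, and is absent if $S^m=s$. In all nine cases the sum lies in $[-1,1]$, so $|\omega_s|\le1$.

If $s$ lies strictly between $S^0$ and $S^m$, every path visits $s$, because its steps have size at most one. The sum is then $(1-\phi)+\phi=1$ when $S^0<s<S^m$, and $-\psi-(1-\psi)=-1$ when $S^m<s<S^0$. $\square$

\subsection{Proof of Theorem \ref{thm:main} and Corollary \ref{cor:types}}

Every assignment in the scheme has $(Z_i,W_i)=c$. Under each $Q_t$, therefore,
\[f(Y_i)\1(D_i=d,S_i=s)K=f(Y_i(d,s))\1(D_i(c)=d)\cdot\1(S_i=s)K.\]
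The factor $f(Y_i(d,s))\1(D_i(c)=d)$ is a function of $U$. By Assumptions \ref{a:ind} and \ref{a:supp}, $(U,X)$ has its population distribution under every $\P_t$. Conditioning on $(U,X)$ and summing over $t$ gives the displayed formula. If the scheme crosses $s$, then $\omega_s=1$ almost surely by Lemma \ref{lem:cross}, so $\theta_c(d,s)=\mu_c(d,s)$. Also $p_c(d)=\P_0[D_i=d]$ is identified. Taking $f(y)=\1(y\le y_0)$ for all $y_0$ identifies the conditional distribution. The corollary follows by applying this in both cells and using \eqref{eq:diff}. $\square$

\subsection{Proof of Proposition \ref{prop:bounds}}

Theorem \ref{thm:main}, applied to $f$ and to the constant function 1, gives
\begin{align*}
\mu_c(d,s)-\theta_c(d,s)&=\E\big[(1-\omega_s)f(Y_i(d,s))\1(D_i(c)=d)\big],\\
\delta_c(d,s)&=\E\big[(1-\omega_s)\1(D_i(c)=d)\big].
\end{align*}
By Lemma \ref{lem:cross}, $0\le1-\omega_s\le2\cdot\1(S^0\ge s)+2\cdot\1(S^m\le s)$. Both claims follow, since $0\le f\le1$. $\square$

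\subsection{Proof of Theorem \ref{thm:est}}

\textit{Part (a).} Unbiasedness follows from Theorem \ref{thm:main}. For the variance, I first show that under the transfer design $\P[S_i=s\,|\,U,X]$ is constant over $S^0\le s\le S^m$. This is a discrete counterpart of a known property of the local times of a bridge \citep[see][]{Pitman}.

Use the walk from the proof of Lemma \ref{lem:cross}, and delete its flat steps. Suppose the reduced path has $\ell$ steps. The locations of the flat steps are uniform and independent of the reduced path, so each of its $\ell+1$ positions is occupied $(m+1)/(\ell+1)$ times on average. For $S^0\le s\le S^m$, the reduced path visits $s$ exactly $1+E^+(s)+E^-(s)$ times.

Now let $S^0\le s<S^m$. Every step from $s+1$ to $s$ ends an excursion above $s$, because the path starts at or below $s$. It also begins an excursion below $s+1$, because the path ends at or above $s+1$. Each such excursion contains exactly one such step, so $E^+(s)=E^-(s+1)$. Together with \eqref{eq:refl}, this shows that the expected number of visits is the same for all $s$ in $[S^0,S^m]$.

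That interval contains $\mathcal{S}$, so $\P[S_i=s]\le1/R$ for $s\in\mathcal{S}$. The events $S_i=s$ are disjoint and $|K|\le2$. Hence the second moment of one group's contribution is at most $4(m+1)^2\sum_s\lambda_s^2/R$. Dividing by $G$ gives the bound.

\textit{Part (b).} The argument is Assouad's method \citep[Chapter 2]{Tsybakov}. Let $p=p_c(d)$ and $\epsilon^2=\min\{1,R/G\}/48$. For $v\in\{-1,1\}^{\mathcal{S}}$, let $V_0,\dots,V_{n+1}$ be independent Bernoulli variables, independent of covariates and types. Give $V_{d+s}$ mean $1/2+\epsilon v_s$ for $s\in\mathcal{S}$, and give the others mean $1/2$. Set $Y_j(d',s')=V_{d'+s'}$ for all $j,d',s'$. Then $\mu_c(d,s)=p(1/2+\epsilon v_s)$.

All units in a group display the outcome $V_\Sigma$, where $\Sigma$ is the total number treated. The distribution of covariates, types and offers does not depend on $v$. The Kullback--Leibler divergence between Bernoulli distributions with means $1/2\pm\epsilon$ is at most $4\epsilon^2/(1/4-\epsilon^2)\le64\epsilon^2/3$. Changing $v_s$ alone thus gives a divergence between the two samples of at most $G\,\P[\Sigma=d+s]\cdot64\epsilon^2/3$. The average of these bounds over $s\in\mathcal{S}$ is at most $4/9$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{2/9}<1/2$.

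The two values of $\mu_c(d,s)$ differ by $2p\epsilon$. If the two sample distributions are at total variation distance $\tau$, the average of the two mean squared errors of $\hat\mu_s$ is at least $p^2\epsilon^2(1-\tau)$. Averaging over $s$ and over uniform $v$ gives risk at least $p^2\epsilon^2/2$, so some $v$ has at least this risk. $\square$

\section{Proofs of Additional Results}

\subsection{Proof of Theorem \ref{thm:local}}

Match donors with recipients in any way that depends only on $X$. Let $T_r^-$ and $T_r^+$ be the numbers treated in pair $r$ before and after its transfer, and let $B$ be the number of treated peers outside $L\cup H\cup\{j\}$. Every assignment used below has $k$ offers, so these quantities are the same in both cells, and
\[a=B+\sum_rT_r^-,\qquad b=B+\sum_rT_r^+.\]

Let $q=h-1$. Draw disjoint sets $F^-$ and $F^+$ of $q$ pairs each, uniformly and independently of everything else. Freeze the pairs in $F^-$ before their transfer and the pairs in $F^+$ after it. The remaining $m-2q\ge2$ pairs define a reduced transfer scheme in each cell, and Assumption \ref{a:supp} holds for it. Its initial number of treated peers differs from $a$ only through $j$ and $F^+$, and hence by at most $q+1=h$. Similarly, its final number differs from $b$ by at most $h$.

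Define
\[\hat a=B+\frac mq\sum_{r\in F^-}T_r^-,\qquad\hat b=B+\frac mq\sum_{r\in F^+}T_r^+,\]
and
\[\sigma=\1(\hat a\le s_1-2h,\ \hat b\ge s_2+2h)-\1(\hat b\le s_1-2h,\ \hat a\ge s_2+2h).\]
The variable $\sigma$ is observed, and takes the same value, under every assignment of both reduced schemes. Put $\rho=\E[\,|\sigma|\,|\,U,X]$, which depends only on $X$ and the peers' types.

\citet[Theorems 2 and 4]{Hoeffding} shows that the mean of $q$ draws without replacement from numbers in $[0,2]$ exceeds its expectation by $x$ or more with probability at most $\exp(-qx^2/2)$. The same bound holds for the lower tail. Taking $x=h/m$, the event $\mathcal{G}=\{|\hat a-a|<h,\ |\hat b-b|<h\}$ has probability at least $1-4\eta$ given $(U,X)$.

On $\mathcal{G}$, if $I$ contains $[s_1-3h,s_2+3h]$ then $|\sigma|=1$. Also on $\mathcal{G}$, $\sigma=1$ implies $a<s_1-h$ and $b>s_2+h$, and $\sigma=-1$ implies the same with $a$ and $b$ exchanged. This proves (a).

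Fix $s\in[s_1,s_2]$ and one of the two cells $c$. Let $\omega_s$ be the weight of Lemma \ref{lem:cross} for the reduced scheme. On $\mathcal{G}$, $\sigma=1$ implies that this scheme starts below $s_1$ and ends above $s_2$, so $\omega_s=1$. Likewise $\sigma=-1$ implies $\omega_s=-1$. Since $|\omega_s|\le1$ always,
\begin{equation}\label{eq:sig}
0\le|\sigma|-\sigma\omega_s\le2\cdot\1(\mathcal{G}^c).
\end{equation}
Compute \eqref{eq:theta} for the reduced scheme with $\sigma K$ in place of $K$, and average over $(F^-,F^+)$. Call this identified quantity $\tilde\theta_c$. Given $(U,X,F^-,F^+)$, the factor $\sigma$ is constant, so the proof of Theorem \ref{thm:main} gives $\tilde\theta_c=\E[\sigma\omega_sf(Y_i(d,s))\1(D_i(c)=d)]$. By \eqref{eq:sig},
\[\tilde\theta_c\le\E\big[\rho f(Y_i(d,s))\1(D_i(c)=d)\big]\le\tilde\theta_c+8\eta.\]
In addition, $\E[\rho D_i(c)]=\E[\,|\sigma|D_i(c)]$ is identified exactly, because $\sigma$ and $D_i(c)$ are observed together. For either value of $d$,
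\[\1(C_i^k)=(2d-1)\{\1(D_i(1,k-1)=d)-\1(D_i(0,k)=d)\}.\]
Differencing across the two cells therefore identifies $\pi$ and places the numerator in (b) in an interval of length $16\eta$. $\square$

\subsection{Proof of Proposition \ref{prop:nocov}}

Let $N=n+1\ge16$, $k=N/2$ and $s=N/8$. Let $X$ be a uniformly random ranking of the units. Independently, let $B=N/4$ with probability $\varepsilon$ and $B=N/2$ otherwise. The top $B$ units have type GC($k-1$), and the others have type GC($k$). Set $Y_j(0,s)=V$ for all $j$, and set all other potential outcomes to zero. Given $(B,X)$, let $V$ be Bernoulli with mean $v_1$ if $B=N/4$ and mean $v_2$ if $B=N/2$. The true population has $v_1=v_2=1/2$.

\textit{Part (a).} In cell $(0,k)$, take the $k-1$ highest-ranked peers as recipients and the $k-1$ lowest-ranked peers as donors. The remaining peer keeps an offer throughout. With $k$ offers, a unit is treated exactly when it has an offer and is among the top $B$. No donor is among the top $B$, so $S^0\le1<s$. After all transfers, the $k$ highest-ranked peers have offers, so $S^m\ge B-1\ge N/4-1>s$. The scheme crosses $s$ and $D_i(0,k)=0$, so Theorem \ref{thm:main} identifies $\E[Y_i(0,s)]$.

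\textit{Part (b).} The value of $V$ is observed only when exactly $s$ units are treated. With fewer than $k$ offers nobody is treated, and with more than $k$ offers more than $k$ units are treated. With exactly $k$ offers, the number treated is hypergeometric with mean $B/2$. Given that number, the treated set is uniform among the units with offers, whatever $B$ is.

Let $q_1$ and $q_2$ be the probabilities that this number equals $s$ when $B=N/4$ and $B=N/2$. Without $X$, the distribution of the data then depends on $(v_1,v_2)$ only through $\varepsilon q_1v_1+(1-\varepsilon)q_2v_2$. The first hypergeometric distribution is unimodal and symmetric about $s$, so $q_1\ge1/(N+1)$. Hoeffding's inequality gives $q_2\le e^{-N/16}$. Thus $q_2/q_1\le\varepsilon$ for large $N$. For $|x|\le1/2$, the values
\[v_2=\frac12+x,\qquad v_1=\frac12-x\,\frac{(1-\varepsilon)q_2}{\varepsilon q_1}\]
lie in $[0,1]$ and generate the same data as the true population. They give
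\[\E[Y_i(0,s)]=\frac12+x(1-\varepsilon)(1-q_2/q_1).\]
Since $(1-\varepsilon)^2\ge1-2\varepsilon$, these values cover $[\varepsilon,1-\varepsilon]$. $\square$

\end{appendices}

\end{document}
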